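# The Worst-Case Error of Reduced Error Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced Error Pruning is known to retain large subtrees that fit nothing but noise. We ask how much accuracy this can cost when nothing is assumed about the size or shape of the tree. The answer depends on a detail that is invisible on the pruning set: the label given to a leaf whose pruning examples are tied or absent.

Suppose that such leaves inherit the majority class of their ancestors. If the tree has a pruning with $k$ leaves and error $\varepsilon$, then the expected error after pruning with $n$ examples is at most $3\varepsilon+k/(n+1)$. This holds for every tree, distribution, and number of classes, and a corresponding bound holds with high probability. No way of breaking ties improves the factor 3. If the original leaves may be relabeled, the exact factor is 2. In contrast, with default labels or labels taken from the training set, pruning can turn an optimal classifier into nearly the worst possible one.

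Under uniform class noise of small rate $q$ we also determine the exact factor. The worst-case error is asymptotically $(2+\kappa)q+O(q^2)$, where $\kappa=0.7213\ldots$ is an explicit constant that exceeds $1/(2\ln 2)$ by less than $10^{-5}$.

## 1. Introduction

A decision tree grown to fit a noisy sample contains many splits that have no predictive value. The simplest principled way to remove them is *Reduced Error Pruning* (REP), due to Quinlan (1987). It takes a separate set of *pruning examples* and returns the smallest pruning that makes the fewest errors on them. It uses no complexity penalty and has no parameters.

Oates and Jensen (1999) and Elomaa and Kääriäinen (2001) explained why REP often fails to remove the useless splits. A large tree has so many nodes that some of them receive a majority of the wrong class by chance, and these nodes keep their ancestors from being pruned. Even when the class is independent of the attributes, the probability of obtaining a single leaf can be exponentially small.

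These analyses concern the size of the result and leave open how well it predicts. There is reason for concern, because REP minimizes empirical error over a class that may well shatter the pruning set. Uniform convergence then gives no guarantee. We therefore study the following question. If an arbitrarily large tree has a small and accurate pruning, how inaccurate can the pruning chosen by REP be?

Elomaa and Kääriäinen drew attention to three details of the algorithm: the source of the labels of new leaves, the special status of the original leaves, and the subtrees that receive no examples. These details turn out to decide the answer. Table 1 gives the worst-case ratio between the error of REP and that of a small reference pruning.

| Variant | Any distribution | Uniform noise, rate tending to 0 |
|---|---|---|
| Inherited ties, original leaves kept | $3$ | $2+\kappa=2.7213\ldots$ |
| Inherited ties, original leaves relabeled | $2$ | $1+\kappa=1.7213\ldots$ |
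| Default, random, or training labels for ties | unbounded | unbounded |
| Training labels for all new leaves | unbounded | unbounded |

Table 1: Exact worst-case factors as the pruning set grows. The tree may grow with it.

The next section defines the variants, and Section 3 reviews earlier analyses. Section 4 identifies the places where REP can depart from a given pruning. Section 5 establishes the results for arbitrary distributions, and Section 6 treats uniform noise. Other related research is discussed in Section 7, and Section 8 concludes.

## 2. Variants of the Algorithm

### 2.1 Trees and Prunings

Let $T$ be a finite decision tree. The number of classes and the numbers of children are finite but otherwise arbitrary. We identify a node with the set of instances that reach it, and write $T_v$ for the subtree rooted at $v$. A *pruning* replaces some subtrees rooted at internal nodes by leaves, which may have any labels. The remaining original leaves keep their labels.

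The tree is fixed before the pruning set is drawn. The pruning set consists of $n$ independent copies of a random example $(X,Y)$. The *error* of a classifier $f$ is $\operatorname{err}(f)=\mathbf{Pr}\{f(X)\ne Y\}$.

### 2.2 The Pruning Decisions

Let $\ell(v)$ be the number of errors that a majority class makes on the pruning examples in $v$. For a leaf $v$, let $r(v)$ be the number of errors made by its label. For an internal node, put

$$r(v)=\min\Big\{\ell(v),\ \sum_{w\text{ child of }v}r(w)\Big\},$$

and call $v$ *collapsed* if $r(v)=\ell(v)$. REP replaces each topmost collapsed node by a leaf labeled with a majority class of its pruning examples. By induction, $r(v)$ is the least number of errors made by any pruning of $T_v$. This is the algorithm analyzed by Elomaa and Kääriäinen (2001).

They also discuss two other versions. In the first, which we call REP\*, the original leaves are treated as collapsed nodes. Thus $r(v)=\ell(v)$ at a leaf, and the leaf is relabeled. In statements about REP\*, a pruning is allowed to relabel original leaves too.

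In the second version, each new leaf gets the majority class of its *training* examples, and $\ell(v)$ counts the errors of that label. It appears only in Theorem 7.

### 2.3 Ties and Empty Subtrees

A *tie rule* chooses the label of a new leaf that has several majority classes. In particular, it labels the *empty subtrees*, which receive no pruning examples and are always collapsed. The rule affects neither the shape of the output nor its error on the pruning set. The pseudocode of Elomaa and Kääriäinen chooses the negative class.

Our positive results use *inheritance*. Among the majority classes at $v$, keep those that are most frequent at the parent of $v$, then those most frequent at the grandparent, and so on. A tie that survives the root is broken by a fixed order. This extends the familiar practice of labeling an empty branch by its parent's majority class (Quinlan, 1993). It uses only the counters that REP already maintains.

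## 3. Previous Work

Quinlan (1987) stated that REP finds the smallest pruning of minimum error on the pruning set. A proof was sketched by Esposito, Malerba, and Semeraro (1997) and given in full by Elomaa and Kääriäinen (2001). The latter authors also bounded the probability that a tree fitting noise is pruned to one leaf, under weaker assumptions than Oates and Jensen (1999). These results do not bound the error on new examples.

The closest work on that error is by Kääriäinen, Malinen, and Elomaa (2004). They obtain data-dependent bounds by Rademacher penalization, either over all prunings of $T$ or over those that are accurate on the growing data. One can also apply bounds in terms of the size or structure of the output tree, such as those of Leboeuf, LeBlanc, and Marchand (2020). Both approaches pay for the complexity of a class that contains the output. They become uninformative when that class can fit the pruning set arbitrarily.

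Our bounds pay only for the size of the reference pruning, although the output may be far larger. To our knowledge, no such guarantee has been given for the classification error of REP. Theorem 7 shows that it cannot follow from empirical optimality and minimum size alone.

## 4. Basic Properties of the Output

Fix a pruning $C$ with $k$ leaves, and let $f$ be the output of the algorithm. Call an example $(x,y)$ *clean* if $y=C(x)$ and *noisy* otherwise. These words imply no assumption about the distribution. For a set $A$ of instances, $g(A)$ and $m(A)$ denote the numbers of clean and noisy pruning examples in $A$.

For a node $v$ of $C$ and a class $a$, put $v_a=\{x\in v: C(x)=a\}$. If $u$ is a leaf of $C$ and $w$ is an internal node of $T_u$, let $W(w)$ be the union of those children of $w$ that are original leaves and whose label differs from the label of $u$ in $C$.

**Lemma 1** *Let ties be broken by inheritance. Suppose that $f(x)=b$ and $C(x)=a\ne b$, and let $u$ be the leaf of $C$ containing $x$. Then one of the following holds.*

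- *Case I: $x\in W(w)$ for an uncollapsed internal node $w$ of $T_u$.*
- *Case II: $x$ lies in a node $w$ of $T_u$ with $g(w)<m(w)$.*
- *Case III: $g(u)\le m(u)$.*
- *Case IV: $x$ lies in an internal node $v$ of $C$ with $g(v\setminus v_b)\le m(v\setminus v_b)$.*

*For* REP\*, *Case II or Case III holds.*

**Proof** Let $v$ be the leaf of the output that contains $x$.

Suppose first that $v$ is a proper ancestor of $u$. The label $b$ makes $r(v)\le m(v)$ errors in $v$. These include all clean examples of $v\setminus v_b$ and all noisy examples of $v_b$, which gives Case IV. For REP\*, the class $b$ must moreover be a majority class of $u$. Otherwise, labeling $u$ by a majority class and the rest of $v$ by $b$ would make fewer than $r(v)$ errors. Hence Case III holds for REP\*.

Now let $v$ belong to $T_u$. If the algorithm is REP and $v$ is an original leaf, then $v\ne u$, because $C$ keeps the labels of original leaves. The parent of $v$ is uncollapsed, and Case I holds.

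Otherwise $v$ was labeled by majority and inheritance. Compare the counts of $a$ and $b$ along the path from $v$ up to $u$. At the first node where they differ, $b$ is more frequent, which gives Case II. If they never differ, Case III holds. □

Our lower bounds use two classes and the following binary trees. A *twig* is a node whose two children are leaves, one of which has probability zero. A *crown* is a binary tree in which the parent of every leaf is a twig. A *comb* is the crown with twigs $t_0,\ldots,t_J$ and spine nodes $s_1,\ldots,s_J$, where $s_j$ has children $s_{j-1}$ and $t_j$, and $s_0=t_0$.

**Lemma 2** *The following hold almost surely in a crown, for both* REP *and* REP\* *and for every tie rule.*

1. *A node containing two twigs with opposite strict majorities is not collapsed.*
2. *Suppose that no node above the crown is collapsed. If an internal node $w$ receives at least one example and all its examples have class $y$, then $f=y$ throughout $w$.*

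**Proof** Every twig is collapsed. By induction, $r(v)$ is the sum of $\ell(t)$ over the twigs $t$ in $v$. Therefore a majority class of a collapsed node must be a majority class of each of its twigs. This proves the first claim.

In the second claim $\ell(w)=0$, so $w$ is collapsed and lies within one leaf of the output. That leaf contains a nonempty twig of $w$, so its label is $y$. □

## 5. A Distribution-Free Analysis

Lemma 1 suggests that a noisy example can do damage only until it is outweighed by clean ones. We shall explore the tree so as to cover every place where $f\ne C$, while meeting few clean examples. Such an exploration cannot cover much probability.

### 5.1 Probabilistic Preliminaries

Suppose that finitely many points are hidden in $[0,1)$. A *scan* uncovers the interval at unit speed, never uncovering a part twice, and *finds* the points that it passes. It may jump or stop, and its route depends only on what it has seen so far.

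Let $U_{(K)}$ be the $K$th smallest of $N$ independent uniform variables on $[0,1)$. Put $U_{(0)}=0$, and $U_{(K)}=1$ for $K>N$. In all cases $\mathbf{E}U_{(K)}\le K/(N+1)$. The next lemma is a form of the principle of statistically equivalent blocks (Tukey, 1947; Fraser, 1951).

**Lemma 3** *Suppose that a scan finds at most $K$ points, whatever finite set is hidden. If $N$ independent uniform points are hidden, then the uncovered length is at most a random variable distributed as $U_{(K)}$.*

**Proof** The scan uncovers no further length after its $K$th find, since otherwise one could hide an additional point in its way.

Extend the scan so that it eventually uncovers everything, and let $\tau_j$ be the time of the $j$th find, with $\tau_0=0$. Given the history up to $\tau_j$, the remaining $N-j$ points are independent and uniform on the covered part. The route up to the next find is determined by this history. Hence $\tau_{j+1}-\tau_j$ is distributed as the minimum of $N-j$ uniform variables on $[0,1-\tau_j)$. This is the law of the uniform order statistics. □

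We also need two inequalities for a binomial variable $M\sim B(n,\varepsilon)$ with $\varepsilon<1$:

$$\mathbf{E}\frac{M}{n-M+1}\le\frac{\varepsilon}{1-\varepsilon},\qquad \mathbf{E}\frac{1}{n-M+1}\le\frac{1}{(n+1)(1-\varepsilon)}. \tag{1}$$

They follow from the binomial theorem, since $\binom nj\frac{j}{n-j+1}=\binom n{j-1}$ and $\binom nj\frac{n+1}{n-j+1}=\binom{n+1}{j}$.

### 5.2 Bounding the Error

**Theorem 4** *Let ties be broken by inheritance, and put $\rho=2$ for* REP *and $\rho=1$ for* REP\*. *For every tree, every distribution, and every pruning $C$ with $k$ leaves and error $\varepsilon$,*

$$\mathbf{E}\operatorname{err}(f)\le(1+\rho)\varepsilon+\frac{k}{n+1}.$$

*Moreover, for $0<\delta<1$, with probability at least $1-\delta$,*

$$\operatorname{err}(f)\le\varepsilon+\left(\sqrt{\rho\varepsilon+\frac kn}+3\sqrt{\frac{\ln(2/\delta)}{n}}\right)^{2}.$$

**Proof** We may assume that $\varepsilon<1$. Condition on the noisy examples. Let $M$ be their number and put $N=n-M$.

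Represent the leaves of $T$ by disjoint intervals filling $[0,1)$, with lengths equal to their probabilities conditional on $Y=C(X)$. Replace each clean example by a uniform point in the interval of its leaf. This gives $N$ independent uniform points. If $\Lambda$ is the total length on which $f\ne C$, then

$$\operatorname{err}(f)\le\varepsilon+(1-\varepsilon)\Lambda. \tag{2}$$

We construct a scan that uncovers all of $\{f\ne C\}$ and finds at most $K=\rho M+k$ points. To *scan $A$ while a condition holds* means to uncover the still covered part of $A$ from left to right, until $A$ is exhausted or the condition fails. Let $F_i(A)$ count the points found so far in $A$ during sweep $i$, and let $F(A)$ count those found during all sweeps. For REP we perform three sweeps in order. For REP\* we perform only the second.

*Sweep 1.* For each leaf $u$ of $C$, visit the internal nodes $w$ of $T_u$ in postorder, and scan $W(w)$ while $F_1(w)<m(w)$.

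By induction, $F_1(w)\le m(w)$ after the visit to $w$. We claim that also $F_1(w)\le r(w)$. The label of $u$ makes $m(w)$ errors in $w$, and every other label makes at least $g(w)$. Hence

$$F_1(w)\le\min\{m(w),g(w)\}\le\ell(w).$$

Every clean example in $W(w)$ is misclassified by its original leaf. Applying the inductive hypothesis to the internal children of $w$, we see that $F_1(w)$ is also at most the sum of $r$ over all children. This proves the claim.

If $w$ is uncollapsed, then $F_1(w)\le r(w)<\ell(w)\le m(w)$. The condition never failed, so $W(w)$ was exhausted. Thus Case I of Lemma 1 is covered.

*Sweep 2.* For each leaf $u$ of $C$, visit all nodes $w$ of $T_u$ in postorder. If $w\ne u$, scan $w$ while $F_2(w)<m(w)$. Finally, scan $u$ while $F_2(u)<m(u)+1$.

The limits of the children sum to at most the limit of the parent, so this sweep finds at most $m(u)+1$ points in $u$. Since $F_2(w)\le g(w)$, it exhausts $w$ in Case II and $u$ in Case III. This completes the scan for REP\*.

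*Sweep 3.* At this stage $F(u)\le\rho m(u)+1$ for each leaf $u$ of $C$. We use only this inequality and $\rho\ge2$. Let $k(A)$ count the leaves of $C$ that make up $A$, and consider the limits

$$F(v)\le\rho m(v)+k(v), \tag{3}$$

$$F(v_a)\le m(v)+(\rho-1)m(v_a)+k(v_a)\quad\text{for each class }a. \tag{4}$$

They hold at the leaves of $C$, and both sides are additive over children. Visit the internal nodes $v$ of $C$ in postorder. For each class $a$ in turn, scan $v_a$ while Inequality 3 and the instance of Inequality 4 for $a$ are both strict. By induction, all the limits for $v$ hold throughout the visit to $v$.

Suppose that Case IV holds at $v$, with $x\in v_a$ and $a\ne b$. Then $k(v_a)\ge1$ and

$$F(v_a)\le g(v\setminus v_b)\le m(v),$$

so Inequality 4 stays strict for $a$. Using Inequality 4 for $b$, we also have

$$\begin{aligned}F(v)&\le F(v_b)+g(v\setminus v_b)\\&\le m(v)+(\rho-1)m(v_b)+k(v_b)+m(v\setminus v_b)\\&<\rho m(v)+k(v).\end{aligned}$$

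Neither condition fails, so $v_a$ is exhausted and Case IV is covered. Inequality 3 at the root bounds the total number of finds by $K$, for any set of hidden points.

*The expectation.* Lemma 3 and Inequality 2 give

$$\mathbf{E}\operatorname{err}(f)\le\varepsilon+(1-\varepsilon)\,\mathbf{E}\frac{\rho M+k}{n-M+1}.$$

The first claim now follows from (1).

*The tail.* Put $\mu=\rho\varepsilon+k/n$, $\eta=\ln(2/\delta)/n$, and $t=(\sqrt\mu+3\sqrt\eta)^2$. We may assume that $t<1-\varepsilon$. Let $Z$ count how many of $N$ independent uniform variables are at most $t/(1-\varepsilon)$. Unconditionally, $Z\sim B(n,t)$. Lemma 3 and Inequality 2 give

$$\mathbf{Pr}\{\operatorname{err}(f)>\varepsilon+t\}\le\mathbf{Pr}\{Z<\rho M+k\}.$$

By the inequalities of Bernstein and Chernoff, each of

$$M/n\le\varepsilon+\sqrt{2\varepsilon\eta}+\eta/3,\qquad Z/n\ge t-\sqrt{2t\eta}$$

fails with probability at most $\delta/2$. When both hold, $\rho\le2$ gives $(\rho M+k)/n\le(\sqrt\mu+\sqrt\eta)^2\le Z/n$. □

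For example, suppose that the trees supplied to REP have prunings with $o(n)$ leaves whose errors approach the Bayes error. Then REP with inheritance is asymptotically within a factor 3 of the Bayes error, however badly the rest of the tree was grown.

### 5.3 Optimality of the Constants

The lower bounds repeat a small construction many times. A *block* is a crown in which each twig $t$ has weights $\lambda_t^+$ and $\lambda_t^-$ for the two classes, with some $\lambda_t^+>0$. Fix also $\zeta^+,\zeta^-\ge0$, and put

$$L=\zeta^++\zeta^-+\sum_t(\lambda_t^++\lambda_t^-).$$

Join $R=\lfloor n/L\rfloor$ copies of the block into one crown. The root of $T$ has two children: this crown and a negative leaf $z$ with class weights $R\zeta^+$ and $R\zeta^-$. Probabilities are proportional to weights. For REP\* we use the crown alone and put $\zeta^+=\zeta^-=0$.

As $n\to\infty$, the class counts in the twigs of any fixed number of blocks converge, together with their moments, to independent Poisson variables $P_t$ and $N_t$ with means $\lambda_t^+$ and $\lambda_t^-$. Put $\gamma=\sum_t\mathbf{E}\max\{0,N_t-P_t\}$, where the sum is over one block.

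**Lemma 5** *If $\zeta^+-\zeta^-<\gamma$, then the probability that* REP *collapses the root tends to zero.*

**Proof** We compare each possible label of the root with keeping the root. The positive label makes $\sum\max\{0,\text{negatives}-\text{positives}\}$ additional errors in the crown, where the sum is over its twigs. The blocks are exchangeable and their covariances tend to zero. By Chebyshev's inequality, this sum is $R(\gamma+o(1))$ in probability. In $z$ the positive label saves only $R(\zeta^+-\zeta^-+o(1))$ errors.

The negative label saves nothing in $z$. It makes an additional error whenever some twig has a strict positive majority, which has probability tending to one. □

**Theorem 6** *For every $\eta>0$ there is an $\varepsilon>0$ with the following property. For all large $n$, there are a binary tree and a two-class distribution for which a one-leaf pruning is Bayes optimal with error $\varepsilon$, but* REP *has expected error at least $(3-\eta)\varepsilon$ under every tie rule. The same holds for* REP\* *with $(2-\eta)\varepsilon$.*

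**Proof** Let $1/\alpha$ be a large integer. The block is a comb with $J=\alpha^{-2}$. The twig $t_0$ has negative weight $\alpha$ and positive weight $2\alpha$. Every other twig has positive weight $\alpha$ and no negative weight.

Since $\gamma\ge\alpha e^{-3\alpha}$, Lemma 5 applies with $\zeta^+=\alpha e^{-4\alpha}$ and $\zeta^-=0$. Always predicting the positive class is Bayes optimal and has error $\varepsilon=\alpha/L$.

We count three disjoint kinds of errors in the limit $n\to\infty$, in units of $1/L$. The first two use Lemma 2.

(i) The twig $t_0$ is predicted positive if its block is nonempty and has no negative example. This contributes at least $\alpha e^{-\alpha}(1-e^{-1/\alpha})$.

(ii) For $j\ge1$, the twig $t_j$ is predicted negative if $s_j$ receives exactly one example and it is negative. This contributes at least $\sum_{j=1}^J\alpha^2e^{-(j+3)\alpha}$.

(iii) The leaf $z$ survives and contributes $\alpha e^{-4\alpha}$.

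Each expression is $\alpha(1-o(1))$ as $\alpha\to0$. All three apply to REP, and the first two apply to REP\*. □

Thus inheritance is an optimal tie rule in the worst case. The difference between 3 and 2 comes from (iii): a chance gain deep in the tree protects a wrongly labeled original leaf far above it.

### 5.4 Other Labels for Empty Subtrees

Without inheritance, even pure noise can defeat REP completely.

**Theorem 7** *Let $0<q<1/2$ and $n\ge1$. There are a distribution in which the class is negative with probability $q$ independently of the instance, a tree of optimal error $q$, and a training set fitted perfectly by that tree, such that*

$$\mathbf{E}\operatorname{err}(f)\ge1-q-\frac{3}{qn}$$

*for each of the following versions of* REP: *ties get the negative label; ties get the training majority; all new leaves get the training majority. If ties are broken by a fair coin, the expected error is at least $1/2-3/(qn)$.*

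**Proof** Take a comb with equally probable twigs. In each twig, label the leaf of probability zero negative and the other leaf positive. This tree has error $q$. Place two training examples in each negative leaf and one in each positive leaf, so that every twig has a negative training majority.

Make the comb so long that, except with probability $1/n$, the pruning examples and an independent test instance all reach different twigs. Condition on this event. In each of the listed versions, $r=0$ at every twig, and hence at every spine node. A spine node that receives both classes is therefore uncollapsed.

The number of pruning examples in twigs of smaller index than the test twig is uniform on $\{0,\ldots,n\}$. They fail to include both classes with probability at most

$$\frac1{n+1}\sum_{i\ge0}\big(q^i+(1-q)^i\big)\le\frac2{qn}.$$

If they do include both classes, all proper ancestors of the test twig are uncollapsed. The test twig is empty, so it becomes a leaf of the output. Its label is negative in the first three versions and random in the last. □

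This tree is very deep. The next result shows that depth measures exactly, up to a constant factor, how much a default label can cost.

**Theorem 8** *For a binary tree of depth $d$, any tie rule, and any pruning with $k$ leaves and error $\varepsilon$,* REP *satisfies*

$$\mathbf{E}\operatorname{err}(f)\le(d+4)\varepsilon+\frac{k}{n+1}.$$

*If ties get the negative label, the coefficient of $\varepsilon$ cannot be replaced by $o(d)$.*

**Proof** The arguments for Cases I and IV of Lemma 1 did not use the tie rule. In the remaining situation, $x$ lies in a new leaf $v$ within $T_u$ for which $g(v)\le m(v)$.

Replace $m$ by $2m$ in the limits of Sweep 2. The sweep then exhausts $v$ if $v=u$ or $m(v)\ge1$. Otherwise $v$ is empty. Its parent is uncollapsed, so it receives more than one class and contains a noisy example.

To cover these leaves, add a step after Sweep 2. Scan each node $w\ne u$ of $T_u$ that has no noisy example, but whose parent has one, until one new point is found. Each such $w$ is the sibling of a node on the path to a noisy example, so there are at most $d\,m(u)$ of them.

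Now $F(u)\le(d+3)m(u)+1$. Sweep 3 and the calculation of the expectation apply with $\rho=d+3$. This proves the upper bound.

For the lower bound, let $h$ be even. Join $2^h$ combs of $h$ twigs each by a complete binary tree, which gives depth $2h$. Make all twigs equally probable, and let the class be negative with probability $1/h$ independently of the instance. Take $n=h2^h$. As $h\to\infty$, the class counts within one comb approach independent Poisson variables in total variation, with total mean 1 per twig.

Consider the event that the test instance reaches an empty twig in the upper half of its comb, and that the lower half contains one twig holding just a negative example and another holding just a positive example. Its probability tends to $(1-e^{-1/(2e)})/(2e)>0$. On this event the prediction is negative, by the first part of Lemma 2. Hence the expected error stays bounded away from zero, whereas a single leaf has error $2/d$. □

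## 6. The Error Under Uniform Noise

The distribution in Theorem 6 places its noise where it does the most harm. We now consider binary trees and two classes, and assume that $Y$ differs from $C(X)$ with probability $q\in(0,1/2)$, independently of $X$. The case $k=1$ is the pure noise setting of Elomaa and Kääriäinen (2001). Write $p=1-q$ and $\beta=1-2q$. Then

$$\operatorname{err}(f)=q+\beta\,\mathbf{Pr}\{f(X)\ne C(X)\}. \tag{5}$$

For small $q$, Case II arises mainly when some node containing the test instance receives exactly one pruning example. We first determine how likely a tree can make this event.

### 6.1 An Extremal Problem for Weighted Trees

Define

$$\Psi(s)=\sum_{j\in\mathbb Z}2^{j-1}s\,e^{-2^js},\qquad\kappa=\max_{s>0}\Psi(s).$$

The maximum exists because $\Psi$ is continuous and $\Psi(2s)=\Psi(s)$. Sums of this kind are familiar from the analysis of digital trees (Flajolet, Gourdon, & Dumas, 1995). Poisson summation gives

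$$\Psi(s)=\frac1{2\ln2}\sum_{l\in\mathbb Z}\Gamma\!\left(1+\frac{2\pi il}{\ln2}\right)s^{-2\pi il/\ln2}.$$

Since $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)$, we have $0<\kappa-1/(2\ln2)<10^{-5}$.

**Lemma 9** *Give the leaves of a binary tree nonnegative weights $\lambda_i$, and let $\lambda(i\wedge j)$ be the total weight in the lowest common ancestor of leaves $i$ and $j$. Then*

$$Q:=\sum_{i,j}\lambda_i\lambda_je^{-\lambda(i\wedge j)}\le\kappa\sum_i\lambda_i.$$

**Proof** A leaf of weight $s$ contributes $s^2e^{-s}$ to $Q$. An internal node whose children have weights $a$ and $b$ contributes $2abe^{-(a+b)}$.

Subtrees of weight zero may be deleted. Splitting a leaf into two halves does not decrease $Q$, so we may assume that all leaf weights lie in $(0,1]$. We may further assume that the tree maximizes $Q$ among the binary trees on these leaves. Call a node *heavy* if its weight exceeds 4, and *light* otherwise.

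*(i): Both children of a heavy node have weight at least 1.* Let the node have weight $s$. Its larger child is internal. Let the children of that child have weights $a$ and $b$, and let its sibling have weight $c$. The node and its larger child together contribute

$$2e^{-s}\left(ab+ac+bc+abc\,\frac{e^c-1}{c}\right).$$

Permuting the three subtrees changes no other contribution, and $(e^c-1)/c$ is strictly increasing. Maximality therefore gives $c\ge\max\{a,b\}$, so $c\ge s/3>1$.

Now split $s\Psi(s)$ as $G(s)+H(s)$, where

$$G(s)=\sum_{j\ge0}2^{-j-1}s^2e^{-2^{-j}s},\qquad H(s)=\sum_{j\ge1}2^{j-1}s^2e^{-2^js}.$$

The function $G$ will pay for the light nodes and $H$ for the heavy ones.

*(ii): If $a+b=s\le4$, then $2abe^{-s}\le G(s)-G(a)-G(b)$.* Put $\sigma=a/s$, $\tau=b/s$, and $\omega=|\sigma-\tau|$. Define

$$D(t)=e^{-t}-\sigma^2e^{-\sigma t}-\tau^2e^{-\tau t}-\sigma\tau\big(4e^{-t}-2e^{-t/2}\big).$$

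In the following sum the terms arising from the last bracket telescope:

$$\sum_{j\ge0}2^{-j-1}s^2D(2^{-j}s)=G(s)-G(a)-G(b)-2abe^{-s}.$$

It thus suffices to show that $D\ge0$ on $[0,4]$. We have $D(0)=0$ and

$$\begin{aligned}\frac{d}{dt}\big(e^tD(t)\big)&=\sigma\tau\big(e^{t/2}-\sigma e^{\tau t}-\tau e^{\sigma t}\big)\\&=\sigma\tau e^{t/2}\sinh(\omega t/2)\,\big(\omega-\tanh(\omega t/4)\big).\end{aligned}$$

This is nonnegative on $[0,4]$, because $\tanh y\le y$ for $y\ge0$.

*(iii): If $a,b\ge1$, then $2abe^{-(a+b)}\le H(a)+H(b)-H(a+b)$.* The second derivative of $s^2e^{-\nu s}$ is $(\nu^2s^2-4\nu s+2)e^{-\nu s}$, which is positive for $\nu s\ge4$. Hence $H$ is convex on $[2,\infty)$. Using $H(a)=a^2e^{-2a}+H(2a)/2$, we obtain

$$\begin{aligned}H(a)+H(b)&=a^2e^{-2a}+b^2e^{-2b}+\tfrac12\big(H(2a)+H(2b)\big)\\&\ge2abe^{-(a+b)}+H(a+b).\end{aligned}$$

To finish, let $s_1,s_2,\ldots$ be the weights of the topmost light nodes. These nodes partition the leaves. Since $G(s)\ge s^2e^{-s}$, summing (ii) shows that the subtree of weight $s_i$ contributes at most $G(s_i)$. By (i), we may sum (iii) over the heavy nodes, which therefore contribute at most $\sum_iH(s_i)$. Altogether, $Q\le\sum_is_i\Psi(s_i)\le\kappa\sum_is_i$. □

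**Corollary 10** *Let $n\ge2$. In any binary tree, the probability that some node containing an independent test instance receives exactly one pruning example is at most $\kappa n/(n-1)$.*

**Proof** The event implies that, for one of the $n$ examples, its lowest common ancestor with the test instance receives no other example. Let $\pi$ denote the probabilities of the nodes. The probability of the event is then at most

$$n\sum_{i,j}\pi_i\pi_j\big(1-\pi(i\wedge j)\big)^{n-1}\le n\sum_{i,j}\pi_i\pi_je^{-(n-1)\pi(i\wedge j)}.$$

Apply Lemma 9 with $\lambda_i=(n-1)\pi_i$. □

### 6.2 Matching Bounds

As before, $\rho=2$ for REP and $\rho=1$ for REP\*.

**Theorem 11** *Under uniform noise of rate $q$, with ties broken by inheritance and $n\ge2$,*

$$\mathbf{E}\operatorname{err}(f)\le(\rho+\kappa)q+4q^2+\frac{2k}{(1-2q)n}.$$

*Conversely, for every $q\in(0,1/2)$ and all large $n$, there are a tree and a distribution with $k=1$ on which every tie rule gives*

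$$\mathbf{E}\operatorname{err}(f)\ge(\rho+\kappa)q-5q^2.$$

**Proof** *(i): Upper bound.* We bound the probabilities of the cases of Lemma 1 for an independent test instance $x$.

Under uniform noise, the lengths used in the scan are the ordinary probabilities of the leaves. Sweep 1 covers Case I and finds at most $M$ points. By Lemma 3 and (1), Case I has probability at most $q/p$. This case is not needed for REP\*.

For Case II, condition on $x$ and on the instances of the pruning set. List the examples so that every node containing $x$ receives an initial segment of the list. Let $S_j$ be the number of clean examples minus the number of noisy ones among the first $j$. This is a random walk that steps upward with probability $p$.

Case II requires either a node containing $x$ whose only example is noisy, or $S_j<0$ for some $j\ge2$. By Corollary 10, the first event has probability at most $q\kappa n/(n-1)\le\kappa q+1/n$. The walk ever descends by $i$ with probability at most $(q/p)^i$. Conditioning on $S_2$, we see that the second event has probability at most

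$$q^2+2pq\,(q/p)+p^2(q/p)^3\le4q^2.$$

For Cases III and IV, form the same walk using only the examples at which $C$ takes the value $C(x)$. With two classes, either case implies that $S_j\le0$ for some $j\ge n_u$, where $n_u$ is the number of examples in the leaf $u$ of $C$ containing $x$.

The sequence $(q/p)^{S_j/2}$ is a nonnegative supermartingale with expectation $\theta^j$, where $\theta=2\sqrt{pq}\le1-\beta^2/2$. By the maximal inequality, the conditional probability of these cases is at most $\theta^{n_u}$. Let $\pi_u$ be the probability of $u$. Averaging over the instances gives

$$\sum_u\pi_u\big(1-\pi_u(1-\theta)\big)^n\le\frac{k}{en(1-\theta)}\le\frac{k}{\beta^2n}.$$

Adding the cases, we find that

$$\mathbf{Pr}\{f(X)\ne C(X)\}\le(\rho-1)\frac qp+\kappa q+4q^2+\frac{2k}{\beta^2n}.$$

The upper bound follows from Equation 5, since $\beta\le p\le1$.

*(ii): Lower bound.* Choose $s$ with $\Psi(s)=\kappa$, and use the construction of Section 5.3. The block is a complete binary tree on $4^h$ twigs of weight $2^{-h}s$ each, so its total weight is $A=2^hs$. A fraction $q$ of every weight belongs to the negative class.

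A test instance in the block lies in nodes of weights $2^js$ for $-h\le j\le h$. For $j>-h$, consider the event that the node of weight $2^js$ receives exactly one example, that this example is negative, and that it lies in the child not containing the test instance. These events are disjoint. If no node above the crown is collapsed, each forces a negative prediction by Lemma 2. As $n\to\infty$, their total probability tends to $q\kappa_h$, where

$$\kappa_h=\sum_{j=-h+1}^{h}2^{j-1}se^{-2^js}\longrightarrow\kappa\qquad(h\to\infty).$$

For REP\*, Equation 5 therefore gives lower bounds approaching $q+\beta\kappa q>(1+\kappa)q-5q^2$.

For REP, counting the twigs that hold just one negative example shows that $\gamma\ge qA\exp(-2^{-h}s)$. Put

$$\zeta=\Big(1-\frac1h\Big)\frac{qA\exp(-2^{-h}s)}{\beta},\qquad\zeta^+=p\zeta,\qquad\zeta^-=q\zeta.$$

Then $\zeta^+-\zeta^-=\beta\zeta<\gamma$, so Lemma 5 applies. As $n\to\infty$, the probability of a negative prediction has lower limit at least $(q\kappa_hA+\zeta)/(A+\zeta)$. As $h\to\infty$, this tends to

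$$\frac{q\kappa+q/\beta}{1+q/\beta}=\frac{q(1+\kappa\beta)}{p}. \tag{6}$$

The corresponding error is at least $q+\beta q+\kappa\beta^2q$. This exceeds $(2+\kappa)q-5q^2$, because $2+4\kappa<5$. For both algorithms it remains to fix $h$ large enough and then let $n$ grow. □

For $1/3\le q<1/2$, the quantity in Equation 6 exceeds $1/2$. At these noise rates, REP can be less accurate than coin flipping under every tie rule.

### 6.3 Limitations of the Analysis

The upper bounds apply to the output of any tree-growing algorithm. The trees in the lower bounds, and the training set in Theorem 7, are constructed for the purpose. We do not claim that a particular greedy learner would produce them from random data. Also, Theorem 11 determines the worst-case error under uniform noise only to first order in $q$.

## 7. Related Work

Algorithms that charge for complexity, or that average over prunings, can compete more closely with a good small pruning. Examples include the methods of Helmbold and Schapire (1997), Kearns and Mansour (1998), and Nobel (2002). Xu, Ghosh, and Tan (2026) give oracle inequalities for globally optimized trees with complexity control. Our results quantify what is lost in the worst case when there is no such control.

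Theorem 4 is analogous to the theorem of Cover and Hart (1967) that the asymptotic error of the nearest neighbor rule is at most twice the Bayes error. REP\* with inheritance resembles a nearest neighbor rule in the distance defined by the tree. The third unit of error in REP has no counterpart there. In the terminology of Mallinar et al. (2022), the overfitting of REP at low noise rates is *tempered* with inheritance and can be *catastrophic* without it.

The quantity in Corollary 10 is the expected fraction of $n+1$ sampled instances that lie in a *cherry*, a two-leaf subtree, of the tree they induce. Janson (2024) studies such fringe counts in Patricia tries, which are the trees behind our lower bound. Czabarka, Székely, and Wagner (2017) maximize the frequency of induced subtrees of a fixed size. Lemma 9 instead bounds the cherry frequency over all host trees and distributions as the sample grows.

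## 8. Conclusion

REP may retain a great deal of noise, but the resulting loss of accuracy can be bounded without reference to the size of the tree. If tied and empty leaves inherit their labels, the loss is a factor of at most 3, apart from a term of order $k/n$. Relabeling the original leaves reduces the factor to 2. Both factors are exact, as are their counterparts $2+\kappa$ and $1+\kappa$ under uniform noise of small rate. With a default label the worst-case factor grows linearly with the depth, and with training labels it is also unbounded.

Inheritance and relabeling need no additional data and introduce no parameter, so the analysis supports using both. It remains to find the exact worst-case error at each fixed noise rate, and to determine how close the trees of common greedy learners come to the worst case.
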